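\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\sM{\mathcal{M}}
\def\sK{\mathcal{K}}
\def\sL{\mathcal{L}}
\def\sD{\mathcal{D}}
\def\sQ{\mathcal{Q}}
\def\sF{\mathcal{F}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}_0}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{Integer Bin Width Exponents for Dependence Assumptions\\ Preserved by Selection and Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-dimensional histogram with bin width $h$ needs $nh^d\to\infty$ to control its estimation error, and assuming a low-rank nonnegative tensor decomposition is known to remove the exponent $d$. We ask which other assumptions on the dependence between features can do this. For fixed $d$ we give the answer for every assumption that is preserved by selection on a single feature and by merging the values of a single feature. Each such assumption has an integer exponent $r$ for which the $L^1$ estimation error can be controlled uniformly if and only if $nh^r\to\infty$. The reason is a structure theorem: to any fixed accuracy, all distributions obeying the assumption are mixtures of boundedly many log-linear models with interactions of order at most $r$. In particular, $r=1$ exactly when these distributions are uniformly approximated by tensors of bounded nonnegative rank. No smoothness, positivity or boundedness is required. One estimator, which is not computationally efficient, attains all of these thresholds at once. If the assumption is also given by polynomial equations, the same estimator attains the minimax rate for $\beta$-H\"older densities, $\beta\le1$, which we show to be $n^{-\beta/(2\beta+r)}$. Fractional exponents appear when either closure property is dropped.
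\end{abstract}

\section{Introduction}

A \emph{histogram} on $[0,1)^d$ with $b=1/h$ bins per dimension has $b^d$ cells. Its cell probabilities can be estimated uniformly in $L^1$ from $n$ samples only when $n/b^d\to\infty$. If the features are independent, then $n/b\to\infty$ is enough. Vandermeulen \cite{V20} asked whether this gain extends to other assumptions on dependence. He showed that, up to logarithmic factors, it extends to the \emph{multi-view model}
\begin{equation}\label{eq:mv}
p(x)=\sum_{l=1}^k w_l\,f_{l,1}(x_1)\cdots f_{l,d}(x_d)
\end{equation}
and to a model based on the nonnegative Tucker decomposition. These two examples leave the general question open. Is there an unrelated assumption that also removes the exponent? Can an assumption need $b^{3/2}$ samples, or $b\log b$, or $b^d/\log b$?

To answer such questions one must say what makes an assumption an assumption about dependence. We require only that it survive two operations, each of which acts on one feature at a time. The first is \emph{selection}: a feature is relabelled, its values are split at random, or a sample is kept with a probability depending on that feature alone. The second is \emph{merging}: several values of a feature are treated as one, as happens in binning. Neither operation creates dependence between independent features. We call a family of distributions that is closed under both a \emph{dependence model}. Examples include independence, bounds on the nonnegative or real rank, and mixtures in which the features form small independent groups. There are also dependence models of unbounded rank.

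We call a set of features \emph{free} if the model allows every sufficiently small relative perturbation of the uniform distribution on those features, where the meaning of small does not depend on $b$. Let $\Gamma$ be the collection of free sets and $r$ the size of the largest one. It is easy to see that $n/b^r\to\infty$ is necessary. Our main result, Theorem \ref{thm:threshold}, is that for fixed $d$ it is also sufficient, for every dependence model. Thus none of the intermediate sample complexities above occurs.

This follows from a structure theorem, Theorem \ref{thm:structure}. For every dependence model and every $\eps>0$ there is a $k$, independent of $b$, such that each member is within $\eps$ in $L^1$ of a distribution
\begin{equation}\label{eq:loglin}
q(x)=\sum_{l=1}^k\ \prod_{S\in\Gamma}g_{l,S}(x_S),\qquad g_{l,S}\ge0 .
\end{equation}
This is a mixture of $k$ hierarchical log-linear models, with zero factors allowed. When $r=1$ it is the model (\ref{eq:mv}), and we obtain a converse to \cite{V20}: \emph{a dependence model removes the dimensionality exponent if and only if it is uniformly approximated by nonnegative tensor decompositions of bounded rank}. Whether this happens can be decided from the bivariate marginals of the model.

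For dependence models given by polynomial equations we also determine the minimax rates up to constants. Finally we show that merging can be replaced by a bound on total correlation, and that neither closure property can simply be omitted. All of our results concern sample complexity, and we make no claim about computation.

\subsection{Previous Work}

Low-rank density estimation has been studied one model at a time. After \cite{V20}, the rate $\widetilde O(n^{-1/3})$ was obtained for multi-view models with Lipschitz factors \cite{VL21}, and infinite multi-view models were considered in \cite{V23}. Efficient and nearly optimal estimators are known for low-rank probability matrices and bivariate densities \cite{JO20,CKT24}, and under additional conditions for tensors \cite{T26}. Graphical assumptions are treated in \cite{L11,VTA24}, and the ranks of log-linear models in \cite{JBD17}. These works start from a given structure and derive its consequences. We deduce the structure from the sample complexity. Some restriction on the families is to be expected, since no dimension of the usual kind characterizes the learnability of arbitrary classes of distributions \cite{LB24}. The view that association is what survives a reweighting of the margins is classical \cite{E63,M68}.

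The closest mathematical result is due to Chernikov and Towsner \cite{CT20}, who extend results for graphs \cite{AFN07,LS10}. They show that a bounded function whose slices have bounded higher-arity VC dimension is approximated, under any product measure, by combinations of functions of fewer variables. Related notions are used for supervised learning in \cite{CM24}. The last two steps in the proof of Lemma \ref{lem:pieces} amount to a version of their theorem for randomly sampled arrays. We prove it with a conditional independence argument from the theory of exchangeable arrays \cite{A81,K05}.

That theorem does not by itself classify dependence models. A member of a dependence model can be nearly singular with respect to every product measure, and approximation under a product measure then says nothing about it. The new ingredients are Lemmas \ref{lem:split} and \ref{lem:extract}. They show that selection can turn such singular dependence into exact equality of features, while retaining the bounded dependence that remains. The selection weights come from two known facts: entropy is submodular \cite{F78}, and the Shapley value of a convex game lies in its core \cite{S71}.

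For models given by equations we adapt an argument of Bik, Draisma and Eggermont \cite{BDE19}, who proved that a nontrivial algebraic condition on tensors, preserved by linear maps, bounds their partition rank. Our estimator is a penalized minimum distance estimator of a standard kind \cite{Y85,DL01,BD05}.

\section{Theoretical Results}

Throughout, $d\ge2$ is fixed. We first work with probability tensors and then transfer the results to histograms.

\subsection{Notation}

Unmarked norms are $\ell^1$ or $L^1$ norms, $[b]=\{1,\dots,b\}$ and $\N=\{0,1,\dots\}$. A \emph{table} is a nonnegative tensor on $\Omega_1\times\dots\times\Omega_d$, where the \emph{alphabets} $\Omega_i$ are any nonempty finite sets. For a probability table $p$ and $S\subseteq[d]$, let $p_S(x)$ be the marginal probability of $x_S$, with $p_\emptyset=1$.

Let $\sM$ be a nonempty family of probability tables, and let $\sK$ consist of their positive multiples and the zero tables. We always take $\sM$ to be topologically closed for each choice of alphabets, passing to the closure in examples. We consider the following properties, both of which are inherited by the closure.
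\begin{itemize}
\item[(S)] \emph{Selection.} If $T\in\sK$, then $x\mapsto T(\phi_1(x_1),\dots,\phi_d(x_d))\prod_iw_i(x_i)$ is in $\sK$, for all alphabets $\Omega_i'$, maps $\phi_i:\Omega_i'\to\Omega_i$ and weights $w_i:\Omega_i'\to[0,\infty)$.
\item[(M)] \emph{Merging.} If $X\sim p\in\sM$, then the law of $(\phi_1(X_1),\dots,\phi_d(X_d))$ is in $\sM$, for all maps $\phi_i:\Omega_i\to\Omega_i'$.
\end{itemize}
A \emph{dependence model} is a family satisfying (S) and (M). Equivalently, $\sK$ is preserved by $T\mapsto(A_1\otimes\dots\otimes A_d)T$ for all nonnegative matrices $A_i$. Indeed, to apply $A_i$ one splits each letter $x$ into letters $(y,x)$ of weight $A_i(y,x)$ and then forgets $x$.

Let $\sK_S$ be the set of members of $\sK$ whose alphabets outside $S$ have one letter, viewed as tensors of order $|S|$. By (S), such a tensor stays in $\sK$ when it is extended to be constant in the other features. Under (M), $\sK_S$ is also the set of $S$-marginals of members of $\sK$.

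A set $S$ is \emph{free} if there is $\theta\in(0,1]$ such that, for every $b$, every tensor on $[b]^S$ with entries in $\{1-\theta,1+\theta\}$ lies in $\sK_S$. In a dependence model, $\sK_S$ then contains every tensor with entries in $[1-\theta,1+\theta]$. To see this, give one feature the alphabet $[b]\times[N]$, merge away the second coordinate, and let $N\to\infty$. We define
\[
\Gamma\triangleq\{S\subseteq[d]:S\text{ is free}\},\qquad r\triangleq\max_{S\in\Gamma}|S| .
\]
By (S), $\Gamma$ is a \emph{complex}, meaning that it contains all singletons and is closed under taking subsets. For any complex $\Gamma'$, let $\sL^k_{\Gamma'}$ be the set of probability tables of the form (\ref{eq:loglin}) with $\Gamma'$ in place of $\Gamma$. Distances are taken between tables on the same alphabets.

Let $\sD_d$ be the set of densities on $[0,1)^d$. We identify probability tables on $[b]^d$ isometrically with histograms having $b$ bins per dimension, and write $\sM_b$ for the histograms in $\sM$. The histogram with the same bin probabilities as $p\in\sD_d$ is $\Pi_bp$. An \emph{estimator} $V_n$ is a density computed from $n$ iid samples from $p$, and its \emph{risk} is $\E\|V_n-p\|$. For a histogram $q$, let $\size(q)$ be the least value of $kb^s$, with $s\in[d]$, such that $q$ is given by a table on $[b]^d$ of the form
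\[
\sum_{l=1}^k\prod_{|S|=s}g_{l,S}(x_S)
\]
with real factors $g_{l,S}$.

\subsection{Preliminary Results}

We prove Lemma \ref{lem:extract} here and give the other proofs in the appendix. The plan is to split a distribution into pieces, each with a partition of the features. Dependence within a block of the partition will be very strong, and dependence between blocks will be bounded. Selection then turns each block into a single variable, which reduces the problem to one about exchangeable arrays.

Fix a probability table $p$ and numbers $L>0$ and $R\ge d2^dL$. Put $h_B=-\log p_B$. For a partition $\sigma$ of a nonempty set $B\subseteq[d]$, define on the support of $p_B$
\[
\iota_\sigma\triangleq\log\frac{p_B}{\prod_{C\in\sigma}p_C}.
\]
Let $G_B$ be the set of points in the support of $p_B$ at which
\begin{align}
\iota_\sigma&>R&&\text{for all partitions $\sigma$ of $B$ with at least two blocks},\label{eq:strong}\\
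h_{U\cup V}+h_{U\cap V}&\le h_U+h_V+L&&\text{for all }U,V\subseteq B.\label{eq:submod}
\end{align}
For a partition $\pi$ of $[d]$, let $f_\pi(x)=p(x)/\prod_{B\in\pi}p_B(x)$ if $x_B\in G_B$ for every $B\in\pi$, and let $f_\pi(x)=0$ otherwise. The piece belonging to $\pi$ is
\[
u_\pi\triangleq\min(f_\pi,e^L)\prod_{B\in\pi}p_B .
\]

\begin{lem}\label{lem:split}
Let $\eta$ be the probability, for $X\sim p$, that at least one of the numbers $\iota_\sigma(X)$ lies in $(L,R]$. Then $\|p-\sum_\pi u_\pi\|\le\eta+4^de^{-L}+d^{2d}e^{L-R}$.
\end{lem}
\begin{proof}[Proof sketch]
At a typical point, a finest partition with $\iota_\pi\le L$ has $u_\pi=p$. Different pieces are nearly mutually singular.
\end{proof}

Now fix $\pi$. Draw independent $Y_B^j\sim p_B$ for $B\in\pi$ and $j\in\N$, and form the \emph{sampled array}
\[
F(a)\triangleq f_\pi\big((Y_B^{a_B})_{B\in\pi}\big),\qquad a\in\N^\pi .
\]
For an array $Q$ on $I^\pi$, let $\diag Q$ be the table on $I^d$ in which the features of each block are forced to agree. Its entry at $c$ is $Q(a)$ if $c_i=a_B$ whenever $i\in B\in\pi$, and is zero if $c$ is not constant on every block.

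\begin{lem}\label{lem:extract}
Suppose that $\sM$ satisfies (S) and $p\in\sM$. For each finite nonempty $I\subset\N$ there is a random table $T\in\sK$ with
\[
\E\big\|T-\diag(F|_{I^\pi})\big\|\le|I|^d\delta,\qquad\delta=\exp(dL-2^{-d}R).
\]
\end{lem}
\begin{proof}
Fix $B\in\pi$ and a point of $G_B$, and evaluate all functions there. Given an ordering of $B$, let $P_i$ be the set of predecessors of $i$, and consider the increments $h_{P_i\cup\{i\}}-h_{P_i}$. They sum to $h_B$.

Let $C$ be a nonempty proper subset of $B$. For $i\in C$, applying (\ref{eq:submod}) with $U=(P_i\cap C)\cup\{i\}$ and $V=P_i$ gives
\[
h_{P_i\cup\{i\}}-h_{P_i}\le h_{(P_i\cap C)\cup\{i\}}-h_{P_i\cap C}+L .
\]
So the increments of the elements of $C$ sum to at most $h_C+dL$. In at least a fraction $2^{-d}$ of the orderings the elements of $C$ come last. The sum is then $h_B-h_{B\setminus C}$, which is less than $h_C-R$ by (\ref{eq:strong}). Let $\lambda_i$ be the increment of $i$ averaged over all orderings. We have shown that, on $G_B$,
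\begin{equation}\label{eq:shapley}
\prod_{i\in B}e^{\lambda_i}=\frac1{p_B},\qquad
\prod_{i\in C}e^{\lambda_i}\le\frac{\delta}{p_C}\quad\text{for }\emptyset\ne C\subsetneq B .
\end{equation}

For $i\in B\in\pi$ and $j\in I$, let $\phi_i(j)$ be the $i$th coordinate of $Y_B^j$. Let $w_i(j)=\exp\lambda_i(Y_B^j)$ if $Y_B^j\in G_B$, and $w_i(j)=0$ otherwise. By (S), the table
\[
T(c)=p(\phi_1(c_1),\dots,\phi_d(c_d))\prod_{i=1}^dw_i(c_i)
\]
lies in $\sK$. If $c$ is constant on every block, then $T(c)$ equals the corresponding entry of $F$, by the identity in (\ref{eq:shapley}).

Otherwise, split each block of $\pi$ into the level sets of $c$, and call the resulting partition $\sigma$. The point $Z=(\phi_i(c_i))_{i\in[d]}$ has law $\prod_{C\in\sigma}p_C$, because different blocks of $\sigma$ are read from different samples $Y_B^j$. At least one block of $\pi$ has been split and $\delta\le1$. Therefore (\ref{eq:shapley}) gives
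\[
\E\,T(c)\le\delta\,\E\frac{p(Z)}{\prod_{C\in\sigma}p_C(Z)}\le\delta\sum_zp(z)=\delta .
\]
Summing over $c$ finishes the proof.
\end{proof}

The sampled array is \emph{separately exchangeable}: its law does not change when the indices along each axis are permuted separately. Such arrays obey a dichotomy.

\begin{lem}\label{lem:corner}
Let $F$ be a separately exchangeable array of nonnegative random variables indexed by $\N^m$, where $m\ge1$.
\begin{itemize}
\item[(a)] If $P(F(0)>0)>0$, then for every $t$, with positive probability all entries on $[t]^m$ are positive.
\item[(b)] Either $F(0)$ is almost surely a measurable function of $(F(a))_{a\ne0}$, or there are $0\le\alpha_0<\alpha_1$ such that, for every $t$, each $\{\alpha_0,\alpha_1\}$-valued array on $[t]^m$ is in the support of the law of $F|_{[t]^m}$.
\end{itemize}
\end{lem}

The second alternative in (b) produces a free set, and the first expresses an entry through functions of fewer features. This is how we approximate the pieces.

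\begin{lem}\label{lem:pieces}
Suppose that $\sM$ satisfies (S), and that either (M) holds or $\pi$ consists of singletons. Let $p^\nu\in\sM$ be a sequence, and form $u_\pi^\nu$ using a fixed $L$ and $R_\nu\to\infty$. For every $\eps>0$ there are a $k$ and a subsequence along which $u^\nu_\pi$ is within $\eps$ of a table of the form (\ref{eq:loglin}), not necessarily normalized.
\end{lem}

The last two lemmas are versions of standard statistical tools. The constant $C_d$ depends only on $d$.

\begin{lem}\label{lem:est}
For every nonempty set $\sQ$ of histograms there is an estimator $V_n\in\sQ$ such that, for all $p\in\sD_d$,
\[
\|V_n-p\|\le\inf_{q\in\sQ}\Big(3\|p-q\|+C_d\sqrt{\size(q)/n}\Big)+Z_n,
\]
where $Z_n\ge0$ is a random variable with $\E Z_n\le C_d/\sqrt n$.
\end{lem}

We write $V_n^*$ for this estimator when $\sQ$ contains all histograms with all numbers of bins. Its definition involves only $n$ and $d$.

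\begin{lem}\label{lem:assouad}
Let $p_0$ be a density, $0<\theta\le1$, and let $E_1,\dots,E_N$ be disjoint sets, each of $p_0$-mass $a$. Suppose that $\psi_j$ vanishes outside $E_j$, $\int\psi_j=0$, $\|\psi_j\|=\tau$ and $|\psi_j|\le\theta p_0$. Then the minimax risk over the densities $p_0+\sum_j\pm\psi_j$ is at least $\frac12N\tau(1-a\theta^2)^{2n}$.

In particular, for $b\ge2$ and $S\neq\emptyset$, the minimax risk over the histograms that depend only on $x_S$ and are proportional to a $\{1-\theta,1+\theta\}$-valued tensor on $[b]^S$ is at least
\begin{equation}\label{eq:lower}
\frac\theta4\Big(1-\frac{\theta^2}{N}\Big)^{2n},\qquad N=\lfloor b^{|S|}/2\rfloor .
\end{equation}
\end{lem}

\subsection{Main Theoretical Results}

Our first theorem says that the free sets are exactly the interactions needed to describe a dependence model, once a bounded number of latent classes is allowed.

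\begin{thm}\label{thm:structure}
Let $\sM$ be a dependence model and $\Gamma'$ a complex. Then
\[
\lim_{k\to\infty}\ \sup_{p\in\sM}\ \inf_{q\in\sL^k_{\Gamma'}}\|p-q\|=0
\]
if and only if $\Gamma\subseteq\Gamma'$. The supremum is over all alphabets.
\end{thm}
\begin{proof}[Proof sketch]
Along a sequence of counterexamples one can fix $L$ and let $R\to\infty$ while $\eta$ stays small. Then apply Lemmas \ref{lem:split} and \ref{lem:pieces}. Necessity follows by comparing Lemmas \ref{lem:est} and \ref{lem:assouad}.
\end{proof}

Since $k$ does not depend on $b$ and $\Pi_bp\to p$ in $L^1$, the approximation also holds for every density $p$ with $\Pi_bp\in\sM_b$ for all $b$. We can now give the exact bin width condition, for the notion of error control used in \cite{V20}.

\begin{thm}\label{thm:threshold}
Let $\sM$ be a dependence model and let $b=b(n)\ge2$. There are estimators $V_n\in\sM_b$ such that
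\begin{equation}\label{eq:oracle}
\sup_{p\in\sD_d}P\Big(\|V_n-p\|>3\min_{q\in\sM_b}\|p-q\|+\eps\Big)\to0\qquad\text{for all }\eps>0
\end{equation}
if and only if $n/b^r\to\infty$. When this condition holds, $V_n^*$ also satisfies (\ref{eq:oracle}), although it need not lie in $\sM_b$. When it fails, no estimator is uniformly consistent even on $\sM_b$.
\end{thm}

The case $r=1$ shows that, among dependence models, nonnegative tensor decompositions account for every removal of the exponent.

\begin{cor}\label{cor:one}
For a dependence model $\sM$ the following are equivalent.
\begin{itemize}
\item[(a)] The guarantee (\ref{eq:oracle}) is attainable whenever $n/b\to\infty$.
\item[(b)] For some sequence $b$ with $n=O(b^2)$, the bivariate marginals can be estimated consistently, uniformly over $\sM_b$.
\item[(c)] No pair of features is free.
\item[(d)] For each $\eps>0$ there is a $k$ such that every member of $\sM$ is within $\eps$ of a multi-view model with $k$ components.
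\end{itemize}
\end{cor}

Tucker models can be used in (d) as well. A multi-view model with $k$ components is a Tucker model with core side $k$, which in turn is a multi-view model with $k^d$ components.

Call a dependence model \emph{algebraic} if, for each $S\notin\Gamma$, there are an $m$ and a nonzero polynomial that vanishes on all members of $\sK_S$ on $[m]^S$. This holds whenever $\sK$ is cut out of the nonnegative tables by polynomial equations. For these models $r$ is also the effective dimension in the minimax rate.

\begin{thm}\label{thm:rates}
Let $\sM$ be an algebraic dependence model.
\begin{itemize}
\item[(a)] For $b\ge2$, the minimax risk over $\sM_b$ is of order $\min(1,\sqrt{b^r/n})$.
\item[(b)] Let $0<\beta\le1$ and $\Lambda>0$. Over the densities with $\Pi_bp\in\sM_b$ for all $b$ and $|p(x)-p(y)|\le\Lambda\|x-y\|_\infty^\beta$, the minimax risk is of order $n^{-\beta/(2\beta+r)}$.
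\end{itemize}
The estimator $V_n^*$ attains both rates. The constants depend only on $\sM$, $\beta$ and $\Lambda$.
\end{thm}

Finally we examine the two closure properties. The \emph{total correlation} of $p$ is the Kullback--Leibler divergence $D(p\,\|\prod_ip_{\{i\}})$. The \emph{sample complexity} at accuracy $\eps$ is the least $n$ for which the minimax risk over $\sM_b$ is at most $\eps$.

\begin{thm}\label{thm:axioms}
Theorems \ref{thm:structure} and \ref{thm:threshold} remain true for families that satisfy (S) and have uniformly bounded total correlation. On the other hand, for $d=2$ there are families with the following behavior as $b\to\infty$, at every sufficiently small fixed accuracy.
\begin{itemize}
\item[(a)] For each $\rho\in(1,2)$, a family with (M) and bounded total correlation has sample complexity of order $b^\rho$.
\item[(b)] A family with (S) has sample complexity $b^{3/2+o(1)}$.
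\end{itemize}
\end{thm}

\subsection{Discussion}

The exponent is often easy to read off. For multi-view and Tucker models with fixed $k$, and for any other dependence model whose bivariate marginals have bounded rank, the vanishing minors show that $r=1$ and that the model is algebraic. For mixtures of $k$ laws, each of which splits the features into independent groups of size at most $s\le d$, a parameter count gives an algebraic model with $r=s$.

Bounded rank is not necessary for $r=1$. Consider the tables $\sum_z\mu(z)\prod_if_i(x_i,z)$, where $\mu$ is a distribution on any number of latent values and $0\le f_i(x,z)\le2f_i(x,z')$ for all $x,z,z'$. They form a dependence model, and sampling $k$ values of $z$ verifies Corollary \ref{cor:one}(d). In contrast, weak dependence alone does not reduce the exponent: the tables within an entrywise factor $1+\gamma$ of a product have $r=d$ for every $\gamma>0$.

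Markov random fields are in general not preserved by merging. Theorem \ref{thm:axioms} covers them when their log-interaction terms are uniformly bounded. Our classification does not cover them otherwise.

There is no general bound on $k$ in terms of $\eps$, so Theorem \ref{thm:rates} needs a hypothesis beyond (S) and (M). Choose any integers $N_j\ge2$, and take the bivariate model generated by the $N_j\times N_j$ tables with entries $1\pm1/j$, for $j\ge2$. The tables generated at levels $j\le J$ have bounded nonnegative rank, and the rest are within $O(1/J)$ of a product. Hence $r=1$. Yet by (\ref{eq:lower}), accuracy $1/(9j)$ with $b=N_j$ needs a sample of order $j^2b^2$, as many as with no assumption. In general, then, $r$ describes the growth in $b$ at a fixed accuracy.

\section{Conclusion}

For assumptions preserved by selection and merging, the bin width condition is $nh^r\to\infty$ with $r$ an integer. Any reduction of the exponent is explained, up to uniform approximation, by latent classes and interactions of low order, and its complete removal by latent classes alone. We do not know a corresponding classification for estimators that run in polynomial time.

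\appendix
\section{Proofs Omitted from Main Text}

\begin{proof}[Proof of Lemma \ref{lem:split}]
For $U,V\subseteq[d]$, the expectation under $p$ of $p_Up_V/(p_{U\cup V}\,p_{U\cap V})$ is at most one, since $p_Up_V/p_{U\cap V}$ is a probability distribution on the features $U\cup V$. By Markov's inequality, the inequality in (\ref{eq:submod}) fails for some $U,V\subseteq[d]$ with probability at most $4^de^{-L}$. Let $E$ be the set of points in the support of $p$ at which it never fails and no $\iota_\sigma$ lies in $(L,R]$. Then $p(E^c)\le\eta+4^de^{-L}$.

Fix $x\in E$. Choose a partition $\pi$ of $[d]$ with as many blocks as possible subject to $\iota_\pi(x)\le L$. One exists because the partition with one block has $\iota=0$. Suppose that some $B\in\pi$ has a partition $\sigma$ with at least two blocks and $\iota_\sigma(x)\le R$. Then $\iota_\sigma(x)\le L$. Replacing $B$ by the blocks of $\sigma$ gives a partition $\pi'$ with
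\[
\iota_{\pi'}(x)=\iota_\pi(x)+\iota_\sigma(x)\le2L\le R .
\]
Hence $\iota_{\pi'}(x)\le L$, contradicting the choice of $\pi$. So $x_B\in G_B$ for all $B\in\pi$, and $u_\pi(x)=p(x)$. Since $0\le u_\pi\le p$ everywhere, $\|p-\max_\pi u_\pi\|\le p(E^c)$.

Now let $\pi\ne\pi'$. After possibly exchanging them, some $B\in\pi$ is cut by $\pi'$ into a partition $\sigma$ with at least two blocks. The table $u_\pi$ vanishes unless $x_B\in G_B$, and $u_{\pi'}\le e^L\prod_{B'\in\pi'}p_{B'}$. Summing out the features outside $B$ and using (\ref{eq:strong}),
\[
\|\min(u_\pi,u_{\pi'})\|\le e^L\sum_{y\in G_B}\prod_{C\in\sigma}p_C(y)\le e^{L-R}.
\]
The lemma follows because $\sum_\pi u_\pi-\max_\pi u_\pi\le\sum_{\pi\ne\pi'}\min(u_\pi,u_{\pi'})$ and there are at most $d^d$ partitions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
(a) An infinite bounded exchangeable sequence $\zeta_1,\zeta_2,\dots$ satisfies $\E\zeta_1\zeta_2\ge(\E\zeta_1)^2$, since the variance of its averages tends to $\operatorname{Cov}(\zeta_1,\zeta_2)$. Take disjoint consecutive translates of a box along one axis, and let $\zeta_j$ indicate that $F$ is positive on the $j$th of them. We see that if $F$ is positive on a box with positive probability, the same holds when one side of the box is doubled. Start from a single entry and repeat.

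(b) Let $\kappa(w)$ be a regular conditional law of $F(0)$ given $(F(a))_{a\ne0}=w$. If it is almost surely a point mass, the first alternative holds. Otherwise the probability measure $\E[\kappa\otimes\kappa]$ on $[0,\infty)^2$ gives positive mass to the region above the diagonal. So its support contains a point $(\alpha_0,\alpha_1)$ with $\alpha_0<\alpha_1$.

Relabel the axes so that the array is indexed by $\mathbb Z^m$. Any subarray on a product of infinite index sets, relabelled in any way along each axis, has the law of the original array. For $c\in\N^m$, let $W_c$ be the collection of entries on
\[
\prod_{i=1}^m\big(\{c_i\}\cup\{-1,-2,\dots\}\big)\setminus\{c\},
\]
relabelled by $c_i\mapsto0$ and $-j\mapsto j$. Put $\kappa_c=\kappa(W_c)$. The array $(\kappa_c)_{c\in\N^m}$ is separately exchangeable, and it depends only on entries with at least one negative index.

Let $W_c^+$ be the collection of all entries other than $F(c)$. After relabelling, $(F(c),W_c)$ and $(F(c),W_c^+)$ have the same law. So for bounded measurable $\varphi$, the conditional expectations of $\varphi(F(c))$ given $W_c$ and given $W_c^+$ have the same $L^2$ norm. The first is an orthogonal projection of the second, so they are equal. Thus $\kappa_c$ is the conditional law of $F(c)$ given all other entries. Replacing one factor at a time gives, for Borel sets $J_c$,
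\begin{equation}\label{eq:condind}
P\big(F(c)\in J_c\text{ for all }c\in[t]^m\big)=\E\prod_{c\in[t]^m}\kappa_c(J_c).
\end{equation}

Let $O_0$ and $O_1$ be any open neighborhoods of $\alpha_0$ and $\alpha_1$, and put $\xi_c=\kappa_c(O_0)\kappa_c(O_1)$. This array is separately exchangeable and $\E\xi_0>0$. Part (a) gives $\E\prod_{c\in[t]^m}\xi_c>0$. So (\ref{eq:condind}) is positive for every choice of $J_c\in\{O_0,O_1\}$, which is the second alternative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
\textbf{A limiting array.} Let $F^\nu$ be the sampled array of $p^\nu$. Its entries are nonnegative with mean at most one, so the laws of the $F^\nu$ are tight in the product topology. Pass to a subsequence along which $F^\nu$ converges in distribution to an array $F$. This array is separately exchangeable. Since $\sK$ is closed, Lemma \ref{lem:extract} implies that $\diag(F|_{I^\pi})\in\sK$ almost surely, for every finite $I$.

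Let $U$ be a nonempty set of blocks of $\pi$, let $S$ be their union, and fix $y\in\N^{\pi\setminus U}$. Using (S) to fix the features outside $S$, and using closedness again, we find that
\begin{equation}\label{eq:support}
\diag Q\in\sK_S\quad\text{for every $Q$ in the support of the law of }F(\cdot,y)|_{[t]^U}.
\end{equation}

We will also use the following observation. A tensor $Q$ on $[b]^S$ can be viewed as an array on $\prod_{B\in U}[b]^B$. In $\diag Q$, a feature $i\in B$ then has the alphabet $[b]^B$. Merging each letter of this feature to its $i$th coordinate turns $\diag Q$ into $Q$. Hence
\begin{equation}\label{eq:undo}
\diag Q\in\sK_S\ \Longrightarrow\ Q\in\sK_S .
\end{equation}
This is the only use of (M), and (\ref{eq:undo}) is trivial when all blocks are singletons.

\textbf{Blocks that are not free.} Suppose that $P(F(0)>0)>0$, and let $B\in\pi$. By Lemma \ref{lem:corner}(a) and (\ref{eq:support}), $\sK_B$ contains diagonal tensors of every size with positive diagonal entries. Reweighting one feature gives all nonnegative diagonal tensors, and (\ref{eq:undo}) then gives all nonnegative tensors. So $B$ is free.

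Consequently, if some block is not free, then $F(0)=0$ almost surely. In that case $\|u_\pi^\nu\|=\E\min(F^\nu(0),e^L)\to0$, and the zero table is the required approximation. From now on, all blocks are free.

\textbf{Reduction to free sets.} For $a\in\N^\pi$, let $S(a)$ be the union of the blocks $B$ with $a_B=0$. Let $\sF$ be the completed $\sigma$-field generated by the entries $F(a)$ with $S(a)\in\Gamma$. We show by induction on $|S(a)|$ that every entry is $\sF$-measurable.

There is nothing to prove if $S(a)\in\Gamma$, which includes $S(a)=\emptyset$. Otherwise let $U=\{B:a_B=0\}$, and apply Lemma \ref{lem:corner}(b) to the slice $F(\cdot,a_{\pi\setminus U})$. Suppose that the second alternative holds. Any $\{\alpha_0,\alpha_1\}$-valued array on $\prod_{B\in U}[b]^B$ is a subarray of such an array on $[b^d]^U$. By (\ref{eq:support}), (S) and (\ref{eq:undo}), it lies in $\sK_{S(a)}$. Then $S(a)$ is free with $\theta=(\alpha_1-\alpha_0)/(\alpha_1+\alpha_0)$, a contradiction. So $F(a)$ is almost surely a function of the other entries $F(a')$ of the slice. Each of these has $S(a')\subsetneq S(a)$, which completes the induction.

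\textbf{Return to finite tables.} In particular $\min(F(0),e^L)$ is $\sF$-measurable. We now use martingale convergence and the density of continuous functions in $L^1$. They give a finite set $J$ of indices $a$ with $S(a)\in\Gamma$, and a continuous function $g:[0,\infty]^J\to[0,e^L]$, such that
\[
\E\big|\min(F(0),e^L)-g\big((F(a))_{a\in J}\big)\big|<\eps/2 .
\]
The integrand is a bounded continuous function of the array, so the same inequality holds for $F^\nu$ when $\nu$ is large.

For each such $\nu$, fix values of the samples $Y_B^j$, $j\ge1$, for which the conditional expectation is less than $\eps/2$. The remaining sample $x=(Y_B^0)_{B\in\pi}$ has law $\prod_Bp_B^\nu$. We have $F^\nu(0)=f_\pi^\nu(x)$, and each $F^\nu(a)$ is now a function $v_a^\nu(x_{S(a)})$. Thus
\[
\Big\|u_\pi^\nu-g\big((v_a^\nu)_{a\in J}\big)\prod_{B\in\pi}p_B^\nu\Big\|<\eps/2 .
\]
By compactness of $[0,\infty]^J$, the function $g$ is uniformly within $\eps/2$ of a step function $\sum_{l=1}^k\gamma_l\prod_{a\in J}\1(z_a\in I_{l,a})$, with intervals $I_{l,a}$ and $\gamma_l\ge0$. The number $k$ does not depend on $\nu$. So $u_\pi^\nu$ is within $\eps$ of
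\[
\sum_{l=1}^k\gamma_l\prod_{a\in J}\1\big(v_a^\nu(x_{S(a)})\in I_{l,a}\big)\prod_{B\in\pi}p_B^\nu(x).
\]
Every factor here is nonnegative and depends on a free set of features, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
We may assume that $\sQ$ is countable, by keeping a dense subset of its members of each size. Call $(k,b,s)$ the \emph{type} of a representation as in the definition of size. Fix two types, and let $c=kb^s$ and $c'$ be their sizes. For $q,q'$ of these types and a fixed point $x$, the number $q(x)-q'(x)$ is a polynomial of degree at most $2^d$ in at most $2^d(c+c')$ parameters.

Warren's bound, in the form given in \cite{GJ95}, says that $m$ real polynomials of degree at most $D$ in $v\le m$ variables have at most $(8eDm/v)^v$ sign patterns. So the class of sets $\{q>q'\}$ has VC dimension $O_d(c+c')$. Let $P_n$ be the empirical measure. The expected supremum of $|P_n(A)-p(A)|$ over a class of VC dimension $v$ is $O(\sqrt{v/n})$ \cite{DL01}. By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{(c+c')/n}+z$ with probability at most $e^{-2c-2c'-2nz^2}$.

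The sum of $e^{-2kb^s}$ over all types is at most $d$. Put $\pen(q)=C_d'\sqrt{\size(q)/n}$ with $C_d'$ large enough. A union bound gives a random variable $Z\ge0$ with $P(Z>z)\le d^2e^{-2nz^2}$ such that, for all $q,q'\in\sQ$ and $A=\{q>q'\}$,
\[
|P_n(A)-p(A)|\le\pen(q)+\pen(q')+Z .
\]
Define
\[
\Delta(q)=\pen(q)+\sup_{q'\in\sQ}\ \max_{A\in\{\{q>q'\},\{q'>q\}\}}\big(|q(A)-P_n(A)|-\pen(q')\big).
\]
Then $0\le\Delta(q)\le\frac12\|p-q\|+2\pen(q)+Z$. Choose $V_n\in\sQ$ with $\Delta(V_n)\le\inf\Delta+1/n$. For any $q\in\sQ$ and $A=\{V_n>q\}$, the penalties cancel to give
\[
\tfrac12\|V_n-q\|=V_n(A)-q(A)\le\Delta(V_n)+\Delta(q)\le2\Delta(q)+1/n .
\]
Therefore $\|V_n-p\|\le3\|p-q\|+8\pen(q)+4Z+2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
This is Assouad's argument. Let $p$ and $p'$ differ only in the sign of $\psi_j$. Then
\[
\int\sqrt{pp'}=1-a+\int_{E_j}\sqrt{p_0^2-\psi_j^2}\ge1-a\theta^2,
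\]
so $\int\min(p^{\otimes n},p'^{\otimes n})\ge\frac12(1-a\theta^2)^{2n}$. Every density $V$ satisfies $\int_{E_j}|V-p|+\int_{E_j}|V-p'|\ge2\tau$. Under uniformly random signs, the expected error on $E_j$ is therefore at least $\frac\tau2(1-a\theta^2)^{2n}$. Now sum over $j$.

For (\ref{eq:lower}), group the cells of $[b]^S$ into $N$ pairs. Let $p_0$ be proportional to $1$ on the paired cells and to $1-\theta$ on the leftover cell, if there is one. Let $\psi_j$ equal $\theta p_0$ and $-\theta p_0$ on the two cells of the $j$th pair. Then $1/(2N)\le a\le1/N$ and $\tau=a\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
For sufficiency we may take $\Gamma'=\Gamma$. If the limit is not zero, there are $\eps\in(0,1/9)$ and $p^\nu\in\sM$ with $\dist(p^\nu,\sL_\Gamma^\nu)\ge9\eps$ for all $\nu$. Let $X^\nu\sim p^\nu$. Pass to a subsequence along which, for every partition $\sigma$ of a subset of $[d]$, the law of $\iota_\sigma^\nu(X^\nu)$ converges weakly on $[-\infty,\infty]$ to a law $m_\sigma$.

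The sets $[L,\infty)$ exclude the point $\infty$ and decrease to the empty set. So we can fix $L$ with
\[
4^de^{-L}<\eps,\qquad\sum_\sigma m_\sigma([L,\infty))<\eps .
\]
For each fixed $R$, the portmanteau theorem gives $\limsup_\nu\sum_\sigma P(\iota_\sigma^\nu(X^\nu)\in[L,R])<\eps$. If $R_\nu\to\infty$ slowly enough, the probability $\eta$ in Lemma \ref{lem:split} is therefore less than $\eps$ for large $\nu$. That lemma gives $\|p^\nu-\sum_\pi u_\pi^\nu\|\le3\eps$ for large $\nu$.

Apply Lemma \ref{lem:pieces} to each $\pi$ in turn, with accuracy $\eps/d^d$. Along a further subsequence, $p^\nu$ is within $4\eps$ of a table of the form (\ref{eq:loglin}) with a fixed number $k$ of terms. After this table is normalized, the distance is at most $8\eps$. This is a contradiction once $\nu\ge k$.

For necessity, suppose that the limit is zero and that $S\in\Gamma\setminus\Gamma'$. Then $s=|S|\ge2$, and every member of $\Gamma'$ meets $S$ in at most $s-1$ features. Approximate the normalized $\{1-\theta,1+\theta\}$-valued members of $\sK_S$ on $[b]^S$, and extend both these tensors and their approximations uniformly in the other features. We find that the histograms in (\ref{eq:lower}) are approximated, with an error that tends to zero as $k\to\infty$ uniformly in $b$, by histograms of size at most $kb^{s-1}$. Take $n=b^s$ and $k=\lceil\sqrt b\,\rceil$. By Lemma \ref{lem:est}, the maximal risk of $V_n^*$ over these histograms tends to zero as $b\to\infty$. This contradicts (\ref{eq:lower}).
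\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Suppose that $n/b^r\to\infty$, and let $k=\lceil\sqrt{n/b^r}\,\rceil$. Then $k\to\infty$ and $kb^r/n\to0$. By Theorem \ref{thm:structure}, there are $\delta_n\to0$ such that each $q\in\sM_b$ is within $\delta_n$ of a histogram $\tilde q$ with $\size(\tilde q)\le kb^r$. Apply Lemma \ref{lem:est} to the set of these $\tilde q$, and replace its output by a member of $\sM_b$ within $\delta_n$ of it. The resulting estimator has
\[
\|V_n-p\|\le3\min_{q\in\sM_b}\|p-q\|+4\delta_n+C_d\sqrt{kb^r/n}+Z_n .
\]
Markov's inequality gives (\ref{eq:oracle}). The same bound holds for $V_n^*$, whose candidates include every $\tilde q$.

Otherwise $n\le Cb^r$ along a subsequence, and $b\to\infty$ along it. Apply (\ref{eq:lower}) to a free set of size $r$. The minimax risk over $\sM_b$ eventually exceeds a constant $c>0$ along this subsequence. The loss is at most $2$, so every estimator has error greater than $c/2$ with probability at least $c/4$ at some $p\in\sM_b$. For this $p$ the minimum in (\ref{eq:oracle}) is zero.
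\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Taking $b$ of order $\sqrt n$ shows that (a) implies (b). If a pair $S$ is free, then estimating the $S$-marginal of the histograms in (\ref{eq:lower}) is the same as estimating these histograms. So (b) implies (c). Theorem \ref{thm:threshold} shows that (c) implies (a). Theorem \ref{thm:structure}, with $\Gamma'$ the sets of size at most one, shows that (c) and (d) are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Following the method of \cite{BDE19}, we show by induction on $|S|$ that there is a number $k_S$ with the following property: every $T\in\sK_S$ is a sum of at most $k_S$ products of real functions of free subsets of $S$. This is trivial when $S$ is free.

Otherwise take $m$ from the definition of an algebraic model, and fix $T\in\sK_S$. Among the nonzero polynomials that vanish on $(\bigotimes_{i\in S}A_i)T$ for all nonnegative matrices $A_i$ with $m$ rows, let $\Phi$ have least degree. It is not constant, so $\partial_c\Phi\ne0$ for some entry $c\in[m]^S$. By minimality, $\partial_c\Phi(Q)\ne0$ at some $Q=(\bigotimes_iA_i)T$ of this form.

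Fix a cell $x$ of $T$, and add $t_i\ge0$ to the entry $(c_i,x_i)$ of $A_i$. The image of $T$ becomes $\sum_{V\subseteq S}Q_V\prod_{i\in V}t_i$, where
\[
Q_V(a)=\1(a_V=c_V)\,\Big[\Big(\bigotimes_{i\in S\setminus V}A_i\Big)T\Big](x_V,a_{S\setminus V}).
\]
Here $Q_\emptyset=Q$, and $Q_S$ equals $T(x)$ at $c$ and is zero elsewhere. Each entry of $Q_V$, as a function of $x_V$, belongs to $\sK_V$. The polynomial $\Phi$ vanishes at this image for all $t\ge0$, and hence for all $t$. Differentiating once in each $t_i$ at $t=0$ gives
\[
\partial_c\Phi(Q)\,T(x)=-\sum_\sigma D^{|\sigma|}\Phi(Q)\big[(Q_V)_{V\in\sigma}\big],
\]
where $\sigma$ ranges over the partitions of $S$ with at least two blocks and $D^j\Phi(Q)$ is the $j$-linear derivative. The derivatives do not depend on $x$. So $T$ is a linear combination of at most $d^dm^{d^2}$ products, each of at most $d$ members of cones $\sK_V$ with $V\subsetneq S$. The induction hypothesis proves the claim.

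It follows that $\size(q)\le k_{[d]}b^r$ for all $q\in\sM_b$, and Lemma \ref{lem:est} gives the upper bound in (a). For (b), use $q=\Pi_bp$, for which $\|p-q\|\le\Lambda b^{-\beta}$, with $b=\lceil n^{1/(2\beta+r)}\rceil$.

For the lower bounds, let $S$ be a free set of size $r$ with constant $\theta$. Recall that $\sK_S$ contains all tensors with entries in $[1-\theta,1+\theta]$. Using (\ref{eq:lower}) with $\theta'=\min(\theta,\frac12\sqrt{N/n})$ in place of $\theta$ gives risk at least $\theta'/8$, which proves (a).

For (b), fix a nonzero function $\psi$ on $\mathbb R^S$ that is $1$-Lipschitz for $\|\cdot\|_\infty$, vanishes outside $(0,1)^S$ and has integral zero. Let $c_0=\min(\theta,\Lambda/2,1/2)$, take $b$ as above, and put
\[
\psi_j(x)=c_0b^{-\beta}\psi(bx_S-j),\qquad j\in\{0,\dots,b-1\}^S .
\]
The densities $1+\sum_j\pm\psi_j$ satisfy the H\"older condition with constant $2c_0\le\Lambda$. They depend only on $x_S$ and take values in $[1-\theta,1+\theta]$, so all of their binnings lie in $\sM$. Apply Lemma \ref{lem:assouad} with $p_0=1$, $a=b^{-r}$ and amplitude $c_0b^{-\beta}$. Since $2nc_0^2b^{-r-2\beta}\le1/2$, the risk is at least $c_0\|\psi\|b^{-\beta}/4$.
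\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:axioms}]
Suppose that (S) holds and that the total correlation is at most $K$. Let $\pi$ be the partition into singletons. Each $G_{\{i\}}$ is the whole support of $p_{\{i\}}$. We have $\E\iota_\pi(X)\le K$, and the negative part of $\iota_\pi(X)$ has mean at most $\E e^{-\iota_\pi(X)}\le1$. Hence
\[
\|p-u_\pi\|\le P(\iota_\pi(X)>L)\le(K+1)/L .
\]
Use this in place of Lemma \ref{lem:split} in the proof of Theorem \ref{thm:structure}. Lemma \ref{lem:pieces} applies to this $\pi$ without (M), and nothing else in the proofs of Theorems \ref{thm:structure} and \ref{thm:threshold} uses (M).

For the examples, recall that a class with an $\eps$-cover of cardinality $e^H$, $H\ge1$, has minimax risk $O(\eps+\sqrt{H/n})$ \cite{Y85,DL01}.

(a) For large $N$, at least half of the $N\times N$ sign matrices have operator norm at most $3\sqrt N$. A Hamming ball of radius $N^2/4$ contains at most a fraction $e^{-N^2/8}$ of all sign matrices. So we can greedily choose $\lceil e^{N^\rho}\rceil$ matrices $W$ obeying the norm bound, any two of which differ in at least $N^2/4$ entries. Put
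\[
\widetilde W=\begin{pmatrix}W&-W\\-W&W\end{pmatrix},\qquad p_W(i,j)=\frac{1+\widetilde W_{ij}}{4N^2}.
\]
Let $\sM$ be the closure of the set of images of these tables, for all large $N$, under separate Markov kernels on the two features. It satisfies (M), and its total correlation is at most $\log2$.

For fixed $N$, the tables $p_W$ are $1/2$-separated, and each has divergence $\log2$ from the uniform distribution. Fano's inequality with $N=\lfloor b/2\rfloor$ shows that a sample of order $b^\rho$ is necessary.

An image on $[b]^2$ has the form $q(x,y)=\mu(x)\mu'(y)(1+u_x^T\widetilde Wv_y)$. Here $\mu,\mu'$ are its marginals, and $u_x,v_y$ are the conditional laws of the inputs of the two kernels given their respective outputs. Since the inputs are uniform,
\[
\sum_x\mu(x)\|u_x\|_2^2\le\frac b{2N},\qquad\sum_y\mu'(y)(z^Tv_y)^2\le\frac{\|z\|_2^2}{2N}\quad\text{for all }z .
\]
The operator norm of $\widetilde W$ is at most $6\sqrt N$, so Cauchy--Schwarz gives $\|q-\mu\otimes\mu'\|^2\le9b/N$. Thus $q$ is within $\eps$ of a product unless $N\le9b/\eps^2$.

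In the remaining case, replace each $u_x$ and $v_y$ by the empirical law of $t=\lceil2/\eps^2\rceil$ independent draws from it. The mean square change in $u_x^T\widetilde Wv_y$ is at most $2/t$, so some outcome changes $q$ by at most $\eps$. For each $W$ there are at most $(2N)^{2bt}$ outcomes. Counting also the choices of $N$ and $W$, and rounding $\mu$ and $\mu'$, we obtain an $O(\eps)$-cover with $H=O_\eps(b^\rho+b\log b)=O_\eps(b^\rho)$.

(b) Take the family generated under (S) by the nonnegative matrices $T$ with no entrywise positive $2\times2$ submatrix. A member on $[b]^2$ is proportional to $T(\phi_1(x_1),\phi_2(x_2))w_1(x_1)w_2(x_2)$, and we may assume that $T$ is at most $b\times b$. It is determined by the maps $\phi_i$, the conditional laws of $X_i$ given $\phi_i(X_i)$, and the law of $(\phi_1(X_1),\phi_2(X_2))$. The last of these is supported on $O(b^{3/2})$ cells \cite{KST54}. Rounding gives an $\eps$-cover with $H=O_\eps(b^{3/2}\log b)$.

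Conversely, the incidences of a projective plane of prime order comparable to $\sqrt b$ form a set of $\Omega(b^{3/2})$ cells of $[b]^2$ containing no $2\times2$ rectangle. Every distribution on these cells is in the family. Pairing the cells and applying Lemma \ref{lem:assouad} shows that $\Omega(b^{3/2})$ samples are necessary.
\end{proof}

\end{document}
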